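# The Last Iterate of the Perceptron: Tight Bounds on Separable Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the worst-case test error of the final hypothesis of the Perceptron after one pass over $T$ i.i.d. examples that are separable with margin $\gamma$. Online-to-batch conversions attain the optimal error $O(1/(\gamma^2T))$, but their guarantees do not cover this hypothesis. We show that its worst-case error is $\Theta(1/(\gamma^3T))$. More generally, for the Perceptron with update threshold $\theta\ge0$, which for $\theta>0$ is SGD on the hinge loss with stepsize $1/\theta$, the worst-case error for large $T$ is
$$\Theta\Big(\frac{1+\theta}{\gamma^2T}+\frac{1}{\sqrt{1+\theta}\,\gamma^3T}\Big).$$
The best constant stepsize therefore gives $\Theta(1/(\gamma^{8/3}T))$. No non-increasing horizon-free schedule does better, whereas a schedule that knows $T$ attains the optimal rate. The upper bounds are dimension-free, and the lower bounds hold in dimension eight.

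## 1 Introduction

We consider learning a halfspace from i.i.d. examples $(x,y)$, with $\|x\|\le1$ and $y\in\{\pm1\}$, that are separable with margin $\gamma$. Write $z=yx$. The Perceptron with threshold $\theta\ge0$ starts at $w_0=0$ and iterates
$$w_{t+1}=w_t+z_{t+1}\mathbf 1\{\langle w_t,z_{t+1}\rangle\le\theta\}.\tag{1}$$
The case $\theta=0$ is the algorithm of Rosenblatt (1958). For $\theta>0$, the rescaled iterates $w_t/\theta$ are those of stochastic gradient descent (SGD) on the hinge loss with stepsize $1/\theta$ (see Collobert and Bengio, 2004).

By the mistake bound of Novikoff (1962), a randomly chosen iterate of Rosenblatt's algorithm has expected error at most $1/(\gamma^2T)$. In high dimension, no learner improves on this by more than a constant (Haussler et al., 1994). We ask how well the *last* iterate $w_T$ performs.

This is the hypothesis that the algorithm holds when the data ends, and the one a streaming system uses to predict. Freund and Schapire (1999) found it noticeably worse than the voted and averaged hypotheses in experiments, and returning it is usually treated as a heuristic (e.g., Dekel, 2008). To our knowledge, its worst-case error has remained undetermined.

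Existing last-iterate theory for SGD does not answer the question. Results for Lipschitz losses need stepsizes of order $1/\sqrt T$ and give rates of the same order. Results for realizable problems give rates close to $1/T$, but need smoothness. For example, Theorem 1 of Attia et al. (2025) gives error $O(\log T/(\gamma^2T))$ for the *squared* hinge loss. In both settings, the last iterate loses at most logarithmic factors relative to averaging.

We show that the Perceptron behaves differently. Its last iterate converges at rate $1/T$ with no logarithmic factor, but it loses a polynomial factor in the margin, whatever the threshold.

**Table 1.** Worst-case expected error after one pass over $\gamma$-separable data. Lower bounds are for large enough $T$.

| Algorithm | Reference | Output | Error |
|---|---|---|---|
| Perceptron | Freund and Schapire (1999) | Voted | $O(\gamma^{-2}/T)$ |
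| Perceptron | **This paper** | Last | $\Theta(\gamma^{-3}/T)$ |
| Hinge SGD, tuned stepsizes | Shamir and Zhang (2013); Liu and Zhou (2024) | Last | $\widetilde O(\gamma^{-1}/\sqrt T)$ |
| Hinge SGD, best constant stepsize | **This paper** | Last | $\Theta(\gamma^{-8/3}/T)$ |
| Hinge SGD, quadratic decay | **This paper** | Last | $O(\gamma^{-2}/T)$ |
| Squared-hinge SGD, tuned constant stepsize | Attia et al. (2025) | Last | $O(\gamma^{-2}\log T/T)$ |

### 1.1 Summary of contributions

1. We characterize the worst-case last-iterate error of (1), up to absolute constants, for every threshold (Theorems 1 and 2). The exponent of $1/\gamma$ is $3$ for the classical Perceptron and $8/3$ for the best threshold.
2. We show that the last hypothesis of *any* conservative learner with mistake bound $K$ has expected error at most $3K^{3/2}/T$ (Theorem 3). The exponent $3/2$ is optimal.
3. We give a horizon-dependent schedule for hinge-loss SGD with last-iterate error at most $7/(\gamma^2T)$. We also prove that no non-increasing horizon-free schedule improves on the exponent $8/3$ (Theorem 4).

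**Open problems.** For general $\theta$, our lower bound assumes $T\gtrsim\gamma^{-6}$, and we do not know the exact behavior at shorter horizons. We also leave open whether non-monotone horizon-free schedules can beat the exponent $8/3$, and what the smallest dimension is in which our lower bounds hold.

### 1.2 Related work

**Online-to-batch conversion.** Standard conversions select a hypothesis by validation or survival time, or combine many hypotheses (Littlestone, 1989; Gallant, 1990; Freund and Schapire, 1999; Cesa-Bianchi et al., 2004). The final hypothesis is known to generalize when the algorithm cycles through the sample until it makes no more mistakes (Vapnik and Chervonenkis, 1974; Hanneke and Kontorovich, 2021). Those arguments require consistency with the whole sample, which a single pass does not provide.

**Last iterates for Lipschitz losses.** Zhang (2004) and Shamir and Zhang (2013) analyzed the last iterate by using earlier iterates as comparators, and we use their recursion over suffix averages. Standard stepsizes incur a logarithmic loss (Harvey et al., 2019), which horizon-dependent schedules remove (Jain et al., 2019; Zamani and Glineur, 2023; Liu and Zhou, 2024). For noisy least squares, Ge et al. (2019) separated horizon-free from horizon-dependent schedules in terms of the condition number.

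**Last iterates under interpolation.** Fast rates are known for least squares (Varre et al., 2021) and for smooth convex losses (Attia et al., 2025). Large constant stepsizes are also studied by Evron et al. (2025), Dereziński and Dong (2026), and Schliserman and Koren (2026), and decaying ones by Levinstein et al. (2025).

When comparing with past iterates, Evron et al. and Attia et al. use smoothness to absorb the squared gradients into the losses. This is impossible for the hinge loss, whose gradient can have norm one where the loss is arbitrarily small. We instead cancel these terms by shifting the comparator along the separator, a device used by Wu et al. (2024) for logistic regression.

**Accuracy of random clocks.** A sum of $K$ independent exponential waiting times has relative standard deviation at least $1/\sqrt K$; Aldous and Shepp (1987) prove a general form of this fact. Our Lemma 1 is a pointwise inequality in the same spirit.

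## 2 Last-iterate analysis on separable data

**Problem setup.** A distribution $\mathcal D$ of $z=yx$ is *$\gamma$-separable* if there is a vector $u$ with $\|u\|\le1/\gamma$ such that, almost surely, $\|z\|\le1$ and $\langle u,z\rangle\ge1$. The examples $z_1,z_2,\dots$ are i.i.d. from $\mathcal D$. We write
$$\operatorname{err}(w)=\Pr_{z\sim\mathcal D}[\langle w,z\rangle\le0],\qquad M=\gamma^{-2},\qquad\bar\theta=1+\theta.$$
The letters $c$ and $C$ denote positive absolute constants, which may differ between statements.

### 2.1 Main results

**Theorem 1 (upper bound).** *For every $\gamma$-separable distribution, $\theta\ge0$ and $T\ge1$, the iterates of (1) satisfy*
$$\mathbb E\operatorname{err}(w_T)\le\frac{4(1+\theta)}{\gamma^2T}+\frac{23}{\sqrt{1+\theta}\,\gamma^3T}.$$
*Moreover:*

*(i) if $\theta=0$, then $\mathbb E\operatorname{err}(w_T)\le3/(\gamma^3T)$;*

*(ii) if $1+\theta=\gamma^{-2/3}$, then $\mathbb E\operatorname{err}(w_T)\le27/(\gamma^{8/3}T)$.*

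Both terms are necessary.

**Theorem 2 (lower bound).** *For every $\gamma\le c$, $\theta\ge0$ and $T\ge C\gamma^{-6}$, there is a $\gamma$-separable distribution on at most nine points of $\mathbb R^8$ for which*
$$\mathbb E\operatorname{err}(w_T)\ge c\min\Big\{1,\ \frac{1+\theta}{\gamma^2T}+\frac1{\sqrt{1+\theta}\,\gamma^3T}\Big\}.$$
*For $\theta=0$, it suffices that $T\ge C\gamma^{-3}$.*

In particular, every threshold has worst-case error $\Omega(1/(\gamma^{8/3}T))$, even if it is chosen with knowledge of $\gamma$ and $T$. The hard distribution depends on $T$. On that distribution, an error of the stated order occurs with probability at least $3/4$, so the bound does not come from rare runs.

### 2.2 Proof outline

**Step (i): the last iterate is dominated by a local average.** The algorithm makes at most $K=(1+2\theta)M$ updates, and its state is unchanged between them. The waiting times are geometric, so the state cannot track time with relative accuracy better than $1/\sqrt K$. We prove that the law of $w_T$ is at most twice the average law of the iterates in a window of width about $T/\sqrt K$ around $T$. For $\theta\le1$ this is already enough.

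**Step (ii): bounding the loss in a window.** For larger $\theta$, we use an earlier iterate, shifted slightly along $u$, as the comparator. The shift cancels the second-order term of every subsequent update. It follows that the average error over a window of length $\tau$ near $T$ is
$$O\Big(\frac{\theta M}{T}+\frac{M}{\theta\tau}\Big).$$
Taking $\tau\approx T/\sqrt{\theta M}$ gives Theorem 1.

**Step (iii): a matching construction.** Rare examples produce about $\bar\theta M$ updates at a steady rate. They act as a clock with resolution $\tau\approx T/\sqrt{\bar\theta M}$. Shortly before round $T$, the clock triggers about $M$ alternating updates on two nearly opposite examples. These updates cause another example to be misclassified, and about $M/\bar\theta$ updates are needed to repair it. That example can therefore have probability about $M/(\bar\theta\tau)$ and still be misclassified at round $T$.

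## 3 Extensions and implications

### 3.1 General conservative learners

A *conservative learner* has an initial state $s_0$, a set $U(s)$ of examples that cause an update in state $s$, and an update map $\Phi$, all measurable. It sets $s_{t+1}=\Phi(s_t,z_{t+1})$ if $z_{t+1}\in U(s_t)$, and $s_{t+1}=s_t$ otherwise. It has *update bound* $K\ge1$ if it almost surely makes at most $K$ updates on an infinite i.i.d. sequence.

**Theorem 3.** *A conservative learner with update bound $K$ satisfies, for all $T\ge1$,*
$$\mathbb E\,\mathcal D(U(s_T))\le\frac{3K^{3/2}}T.$$
*If the learner updates on every mistake, this bounds the expected error of its last hypothesis.*

For example, Winnow learns monotone disjunctions of $k$ out of $n$ variables with $O(k\log n)$ mistakes (Littlestone, 1988). Its last hypothesis thus has expected error $O((k\log n)^{3/2}/T)$. Theorem 2 with $\theta=0$ shows that Theorem 3 is tight up to a constant over the class of conservative learners.

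### 3.2 Stepsize schedules

SGD on the hinge loss $\ell(v;z)=(1-\langle v,z\rangle)_+$ starts at $v_0=0$ and iterates
$$v_{t+1}=v_t+\eta_tz_{t+1}\mathbf 1\{\langle v_t,z_{t+1}\rangle\le1\}.\tag{2}$$

**Theorem 4.** *(i) With $\eta_t=(1-t/(T+1))^2$, every $\gamma$-separable distribution satisfies*
$$\mathbb E\operatorname{err}(v_T)\le\frac7{\gamma^2T}.$$
*(ii) Let $\gamma\le c$, and let $\eta_0\ge\eta_1\ge\cdots$ be any infinite positive sequence, possibly depending on $\gamma$. Then, with the supremum taken over $\gamma$-separable distributions on $\mathbb R^8$,*
$$\liminf_{T\to\infty}\ T\cdot\sup_{\mathcal D}\mathbb E\operatorname{err}(v_T)\ge c\,\gamma^{-8/3}.$$

Among non-increasing schedules, knowing the horizon is therefore worth a factor of order $\gamma^{-2/3}$. The schedule in (i) does not need to know $\gamma$.

### 3.3 Multiclass and structured prediction

In the structured Perceptron (Collins, 2002), an example is a finite set $Z$ of feature differences between the correct label and its competitors. The algorithm applies (1) or (2) to a vector $z\in Z$ with the smallest inner product with the current iterate, using a fixed rule for ties. It errs when this inner product is nonpositive.

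Suppose that all $z\in Z$ satisfy $\|z\|\le1$ and $\langle u,z\rangle\ge1$. Then Theorems 1 and 4(i) hold with the same constants. Their proofs apply verbatim with $\ell(v;Z)=\max_{z\in Z}(1-\langle v,z\rangle)_+$.

## 4 Proofs

### 4.1 Local averaging for conservative learners

**Lemma 1.** *Consider a conservative learner with update bound $K$. Let $\varphi\ge0$ be a measurable function of the state, and let $a_t=\mathbb E\varphi(s_t)$. If $T\ge2K$ and $J=\lfloor T/(3\sqrt K)\rfloor$, then*
$$a_T\le\frac1{J+1}\sum_{t=T-J}^{T+J}a_t.$$

*Proof.* We show that $a_T\le a_{T-j}+a_{T+j}$ for $1\le j\le J$. Summing these inequalities and adding $a_T$ to both sides gives the claim. Note that $T-J\ge2T/3>K$.

For a sequence of examples $\zeta=(\zeta_1,\dots,\zeta_k)$, define $\sigma_0=s_0$ and $\sigma_i=\Phi(\sigma_{i-1},\zeta_i)$. Call $\zeta$ *admissible* if $\zeta_i\in U(\sigma_{i-1})$ for all $i$. Let $q_i=1-\mathcal D(U(\sigma_i))$ be the probability of an idle round in state $\sigma_i$.

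Decompose a run according to its update examples and the number $n_i$ of idle rounds spent in each state. For $t\ge K$, this gives
$$a_t=\sum_{0\le k\le K}\int_{\zeta\text{ admissible}}\varphi(\sigma_k)\sum_{n_0+\dots+n_k=t-k}\ \prod_{i=0}^kq_i^{n_i}\ \mathcal D^k(d\zeta).$$

We use a classical formula for the inner sum. Let $(\omega_0,\dots,\omega_k)$ be uniform on the probability simplex, and put $\Lambda=\sum_i\omega_iq_i$. When $\sum_in_i=t-k$, we have $\mathbb E\prod_i\omega_i^{n_i}=k!\prod_in_i!/t!$. The multinomial theorem therefore gives
$$\sum_{n_0+\dots+n_k=t-k}\ \prod_iq_i^{n_i}=\binom tk\mathbb E\Lambda^{t-k}.$$
Hence $a_t$ is a nonnegative mixture, with weights independent of $t$, of the functions
$$g(t)=\binom tk\lambda^{t-k},\qquad k\le K,\quad\lambda\in[0,1].$$

It suffices to prove the inequality for each such $g$. If $\lambda=0$, then $g(T)=0$. Otherwise, since $T-i\ge T/2$ for $i<k$,
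$$\frac{g(T-j)g(T+j)}{g(T)^2}=\prod_{i=0}^{k-1}\Big(1-\frac{j^2}{(T-i)^2}\Big)\ge1-\frac{4Kj^2}{T^2}\ge\frac59.$$
By the AM–GM inequality, $g(T-j)+g(T+j)\ge2\sqrt{5/9}\,g(T)\ge g(T)$. ∎

*Proof of Theorem 3.* The claim is trivial if $T<2K$. Otherwise, apply Lemma 1 with $\varphi(s)=\mathcal D(U(s))$. Then $a_t$ is the probability of an update in round $t+1$, so $\sum_ta_t\le K$. The result follows from $J+1\ge T/(3\sqrt K)$. ∎

### 4.2 Suffix averages of the hinge loss

**Lemma 2.** *Run (2) on a $\gamma$-separable distribution with $\eta_0\ge\dots\ge\eta_n>0$. Define*
$$F_t=\mathbb E\,\ell(v_t;z_{t+1}),\qquad A_s=\sum_{t=s}^n\eta_t,\qquad S_s=\frac1{A_s}\sum_{t=s}^n\eta_tF_t.$$
*Then, for $0\le s\le n$,*
$$S_s\le\frac{(2+\eta_0)^2M}{8A_0}+\frac M8\sum_{r=0}^{s-1}\frac{\eta_r^3}{A_rA_{r+1}}.$$

*Proof.* Fix $r\le n$ and a vector $b$, and set $b'=b+\eta_ru/2$. For $r\le t\le n$, write $z=z_{t+1}$ and $I=\mathbf 1\{\langle v_t,z\rangle\le1\}$. Using $\|z\|\le1$, $\langle u,z\rangle\ge1$ and $\eta_t\le\eta_r$,
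$$\begin{aligned}
\|v_{t+1}-b'\|^2-\|v_t-b'\|^2
&\le2\eta_tI\big(\langle v_t-b',z\rangle+\eta_t/2\big)\\
&\le2\eta_tI\langle v_t-b,z\rangle\\
&\le2\eta_t\big(\ell(b;z)-\ell(v_t;z)\big).
\end{aligned}$$
The last line uses $I(1-\langle v_t,z\rangle)=\ell(v_t;z)$ and $I(1-\langle b,z\rangle)\le\ell(b;z)$. Summing over $t$ gives the pathwise bound
$$\sum_{t=r}^n\eta_t\big(\ell(v_t;z_{t+1})-\ell(b;z_{t+1})\big)\le\tfrac12\big\|v_r-b-\tfrac{\eta_r}2u\big\|^2.\tag{3}$$

First take $r=0$ and $b=u$. Since $u$ has zero loss, $S_0\le(2+\eta_0)^2M/(8A_0)$.

Next take $b=v_r$. For $t\ge r$, the example $z_{t+1}$ is independent of $v_r$, so $\mathbb E\ell(v_r;z_{t+1})=F_r$. Thus (3) gives $A_r(S_r-F_r)\le\eta_r^2M/8$. For $r<n$, the identity $A_rS_r=\eta_rF_r+A_{r+1}S_{r+1}$ now yields
$$S_{r+1}-S_r=\frac{\eta_r(S_r-F_r)}{A_{r+1}}\le\frac{M\eta_r^3}{8A_rA_{r+1}}.$$
Summing over $r<s$ completes the proof. ∎

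### 4.3 Proof of Theorem 1

After $k$ updates of (1), we have $\langle w,u\rangle\ge k$ and $\|w\|^2\le(1+2\theta)k$. By Cauchy–Schwarz, (1) is a conservative learner with update bound $K=(1+2\theta)M$.

If $\theta\le1$, Theorem 3 gives
$$\mathbb E\operatorname{err}(w_T)\le\frac{3(1+2\theta)^{3/2}M^{3/2}}T\le\frac{23M^{3/2}}{\sqrt{\bar\theta}\,T}.$$
The first inequality also proves (i).

Now let $\theta>1$. We may assume $T\ge2K$, since otherwise $4\bar\theta M/T\ge1$. The vectors $v_t=w_t/\theta$ follow (2) with constant stepsize $\eta=1/\theta$, and $\mathbb E\operatorname{err}(w_T)\le F_T$.

For a constant stepsize, the sum in Lemma 2 telescopes:
$$\sum_{r=0}^{s-1}\frac\eta{(n-r+1)(n-r)}\le\frac\eta{n-s+1}.$$
Apply Lemma 1 with $\varphi(w)=\mathbb E_z\ell(w/\theta;z)$, and then Lemma 2 with $s=T-J$ and $n=T+J$. Since $\eta\le1$,
$$F_T\le\frac{2J+1}{J+1}\Big(\frac{9\theta M}{8T}+\frac M{8\theta(2J+1)}\Big)\le\frac{9\theta M}{4T}+\frac{3M\sqrt K}{8\theta T}.$$
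Because $K\le2\bar\theta M$ and $\theta\ge\bar\theta/2$, the last term is at most $2M^{3/2}/(\sqrt{\bar\theta}\,T)$. This proves the general bound, and (ii) follows by substitution. ∎

### 4.4 Two hard distributions

The first construction shows the cost of small stepsizes.

**Lemma 3.** *Let $M\ge10$. For any positive stepsizes, put $H=\sum_{t<T}\eta_t$. There is a $\gamma$-separable distribution on two points for which (2) satisfies*
$$\mathbb E\operatorname{err}(v_T)\ge\tfrac1{64}\min\{M/H,1\}.$$

*Proof.* Set $m=M/2$, $n=\min\{m,H/2\}$ and $q=n/(24H)$. Give mass $1-q$ to $z'=e_1/\sqrt m$ and mass $q$ to $z''=(2e_2-e_1)/\sqrt m$. The vector $u=\sqrt m(e_1+e_2)$ certifies separability.

By Markov's inequality, with probability at least $3/4$ the stepsizes of the rounds that draw $z''$ sum to at most $n/6$. On this event, write $v_T=iz'+jz''$, where $i$ and $j$ are the total stepsizes of the updates on each point. Then $j\le n/6$.

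If some draw of $z'$ caused no update, the coefficient of $z'$ already exceeded $m$ at that time. Otherwise, $i\ge H-n/6$. In both cases $i\ge n$, so $\langle v_T,z''\rangle=(5j-i)/m<0$. The expected error is therefore at least $3q/4$, which is the stated bound. ∎

The second construction is the clock from Step (iii). We state it for points of norm at most $5$ and rescale afterwards.

**Lemma 4.** *Let $m\ge C$ be real, let $\theta\ge0$ satisfy $8\bar\theta\le\sqrt m$, and let $0<\alpha\le1/4$. Suppose that*
$$T\ge C(1+\theta m)\,m^{3/2}\sqrt{\bar\theta}/\alpha.$$
*There are a distribution on at most nine points of $\mathbb R^8$, each of norm at most $5$, and a vector $u$ with $\|u\|^2\le4m$ and $\langle u,z\rangle\ge1$ on the support, such that (1) satisfies*
$$\Pr\Big[\operatorname{err}(w_T)\ge\frac{c\,m^{3/2}}{\sqrt{\bar\theta}\,T}\Big]\ge0.94.$$

*Proof.* **The distribution.** Define the geometric parameters
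$$\varepsilon=m^{-1/2},\qquad\kappa=\mathbf 1\{\theta<1\},\qquad b=8\bar\theta,\qquad k=\lfloor\bar\theta m/2\rfloor,$$
$$n=\lfloor\theta m\rfloor+1,\qquad\delta=\frac nm-\theta\in\Big(0,\frac1m\Big],\qquad\rho=\frac{\delta}{(k-1/2)\varepsilon},$$
and the timing parameters
$$t_0=\Big\lceil\frac{100n}\alpha\Big\rceil,\quad\tau=\Big\lceil\frac{10T}{\sqrt k}\Big\rceil,\quad p=\frac k{T-t_0-2\tau},\quad r=\frac{100m}\tau,\quad q=\frac m{2400\,b\tau}.$$

| Role | Point | Mass of each point |
|---|---|---|
| anchor | $z_a=\varepsilon e_1$ | $\alpha$ |
| starter | $z_s=2\kappa e_3+3e_4$ | $\alpha$ |
| clock | $z_c^\pm=\varepsilon e_2\pm4\kappa e_3$ | $p/(2-\kappa)$ |
| trigger | $z_g=\varepsilon e_1-\rho e_2+e_5+2e_6$ | $r$ |
| pushers | $z_p^\pm=\varepsilon e_1\pm2e_5+\varepsilon e_7$ | $r$ |
| victim | $z_v=\varepsilon e_1-b\varepsilon e_7$ | $q$ |
| filler | $e_8$ | the remainder |

When $\kappa=0$, the two clock points coincide and have total mass $p$.

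Since $b\varepsilon\le1$ and $\rho\le\varepsilon$, all norms are at most $5$. The vector
$$u=\sqrt m(e_1+e_2)+e_4+e_6+e_8$$
has inner product at least $1$ with every point, and $\|u\|^2=2m+3\le4m$.

Call the clock, trigger, pusher and victim points *rare*. For $C$ large enough, $t_0+2\tau\le T/2$. The rare points then have total mass at most
$$2p+4r\le\frac{44m\sqrt k}T\le\frac{0.01}{t_0}.$$
In particular, the masses define a distribution. Also $\tau\le20T/\sqrt k$, so $q\ge c\,m^{3/2}/(\sqrt{\bar\theta}\,T)$. It remains to show that the victim is misclassified at round $T$ with probability at least $0.94$.

**A good event.** Starting after round $t_0$, scan the sample greedily for the alternating subsequence $z_c^-,z_c^+,z_c^-,\dots$ of length $k$. Let $\sigma$ be the round in which it ends. After round $\sigma$, scan for the subsequence $z_g,z_p^-,z_p^+,z_p^-,\dots$ containing $\lceil m/2\rceil$ pushers, and let $\sigma'$ be the round in which it ends. Consider the following events.

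- (E1) The first $t_0$ rounds contain at least $n$ anchors, at least one starter, and no rare point.
- (E2) $T-3\tau\le\sigma\le T-\tau$.
- (E3) $\sigma'-\sigma\le\tau$.
- (E4) Rounds $T-3\tau+1,\dots,T$ contain at most $m/(8b)$ victims.

Markov's inequality for the two waiting times, together with a union bound for the rare points, shows that (E1) fails with probability at most $0.03$.

The variable $\sigma-t_0$ is a sum of $k$ independent geometric variables with parameter $p$. Hence $\mathbb E\sigma=T-2\tau$ and $\operatorname{Var}\sigma\le k/p^2\le\tau^2/100$. By Chebyshev's inequality, (E2) fails with probability at most $0.01$.

Finally, $\mathbb E[\sigma'-\sigma]\le m/r=\tau/100$ and $3\tau q=m/(800b)$. By Markov's inequality, (E3) and (E4) each fail with probability at most $0.01$.

We now assume that all four events hold. The rest of the argument is deterministic. Write $w^{(i)}$ for the $i$th coordinate of the current iterate. Call $\langle w,z\rangle$ the *score* of $z$, and call $z$ *active* if its score is at most $\theta$. The filler is orthogonal to all other points and can be ignored. So can the starter when $\kappa=0$.

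**Initialization.** By round $t_0$, the anchor has been updated exactly $n$ times, so $\varepsilon w^{(1)}=\theta+\delta$. The first coordinate never decreases, and thus the anchor is never active again.

If $\kappa=1$, the starter is updated once, giving $w^{(3)}=2$ and $w^{(4)}=3$. As long as $|w^{(3)}|=2$, its score is at least $5$ and it stays inactive.

**The clock.** Suppose that $j$ clock updates have occurred, and no other rare point has been updated. Then $w^{(2)}=j\varepsilon$. The pushers and the victim have score $\theta+\delta$, so they are inactive. The trigger has score
$$\theta+\delta\Big(1-\frac j{k-1/2}\Big),$$
so it is active exactly when $j\ge k$.

Let $j<k$. If $\kappa=0$, the clock point has score $j/m<\theta$ and is active. If $\kappa=1$, the two clock scores are $j/m\pm8$, with $j/m<1$. Only the point whose sign is opposite to that of $w^{(3)}$ is active, and its update flips $w^{(3)}$ between $2$ and $-2$. In both cases the $k$th clock update occurs in round $\sigma$, and the trigger is updated at its next appearance.

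Clock updates may continue afterwards. The single trigger update lowers $w^{(2)}$ by only $\rho\le\varepsilon$, so $w^{(2)}$ stays nonnegative. When $\kappa=1$, the clock point with the same sign as $w^{(3)}$ therefore stays inactive, and $|w^{(3)}|=2$ persists. Both clock points are inactive once $\varepsilon w^{(2)}\ge\theta+9$. Consequently, at all times,
$$\varepsilon w^{(2)}\le10\bar\theta,\qquad\rho w^{(2)}\le\frac{10\bar\theta}{k-1/2}\le1.\tag{4}$$

**The burst.** The trigger update sets $w^{(5)}=1$ and $w^{(6)}=2$. We show by induction that, up to round $T$, $|w^{(5)}|=1$ and the trigger is not updated again.

Let $i$ and $h$ count the pusher and victim updates so far. By (E2) and (E4), $h\le m/(8b)$. Under the induction hypothesis,
$$\varepsilon w^{(1)}=\theta+\delta+\frac{1+i+h}m,\qquad\varepsilon w^{(7)}=\frac{i-bh}m.$$
By (4), the trigger has score at least $\theta-1-1+4>\theta$, so it is inactive. The pushers have scores $Q\pm2w^{(5)}$, where
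$$Q=\theta+\delta+\frac{1+2i-(b-1)h}m>\theta-\frac18.$$
The pusher with the same sign as $w^{(5)}$ is thus inactive. An update on the other pusher flips $w^{(5)}$ between $1$ and $-1$. This completes the induction.

While $i<m/2$, we have $Q<\theta+2$, so the pusher with the opposite sign is active. Since $\sigma'\le T$, it follows that $i\ge m/2$ at round $T$. The victim's score is then
$$\begin{aligned}
\langle w_T,z_v\rangle&=\theta+\delta+\frac{1-(b-1)i+(1+b^2)h}m\\
&\le\theta+1-\frac{b-1}2+\frac b4=-\theta-\frac12<0.
\end{aligned}$$
Hence $\operatorname{err}(w_T)\ge q$. ∎

### 4.5 Proof of Theorem 2

Suppose first that $\bar\theta\ge M^{1/3}$. Then $\bar\theta M\ge M^{3/2}/\sqrt{\bar\theta}$, and $\theta\ge\bar\theta/2$ because $M$ is large. Lemma 3 with $\eta_t=1/\theta$ gives expected error at least $\frac1{64}\min\{\theta M/T,1\}$, as required.

Suppose next that $\bar\theta<M^{1/3}$, so that the second term of the bound dominates. Apply Lemma 4 with threshold $\theta'=25\theta$, $m=M/100$ and $\alpha=1/4$. The condition $8(1+\theta')\le\sqrt m$ holds for large $M$. The required horizon is $O(M^3)$ in general, and $O(M^{3/2})$ when $\theta=0$.

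Now divide all points by $5$. They lie in the unit ball, and the vector $5u$, of norm at most $10\sqrt m=1/\gamma$, certifies separability. The run with threshold $\theta$ on the scaled points updates in exactly the same rounds as the run with threshold $\theta'$ on the original points. Its expected error is therefore at least $cM^{3/2}/(\sqrt{\bar\theta}\,T)$. ∎

### 4.6 Proof of Theorem 4

**Part (i).** Apply Lemma 2 with $n=s=T$, so that $S_T=F_T$. Put $N=T+1$. For $r<T$, let $j=N-r\ge2$. The formula for a sum of squares gives
$$\eta_r=\frac{j^2}{N^2},\qquad A_r\ge\frac{j^3}{3N^2},\qquad A_{r+1}=\frac{(j-1)j(2j-1)}{6N^2}\ge\frac{j^3}{8N^2}.$$
Each summand in Lemma 2 is thus at most $24/N^2$. Since $\eta_0=1$ and $A_0\ge N/3$,
$$\mathbb E\operatorname{err}(v_T)\le F_T\le\frac{27M}{8N}+\frac{3M}N\le\frac{7M}T.$$

**Part (ii).** Let $\eta_\infty=\lim_t\eta_t$, so that $T^{-1}\sum_{t<T}\eta_t\to\eta_\infty$. If $\eta_\infty\le2M^{-1/3}$, Lemma 3 shows that the limit inferior is at least $M^{4/3}/128$.

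Otherwise, set $\theta=1/\eta_\infty$, which satisfies $\bar\theta<M^{1/3}$ for large $M$. The vectors $v_t/\eta_\infty$ follow (1), except that each update is multiplied by $\lambda_t=\eta_t/\eta_\infty$, and $\lambda_t\downarrow1$. Use the rescaled construction of Section 4.5, choosing $m\in[M/200,M/100]$ so that $\theta'm$ is not an integer. We check that it tolerates these multipliers, working with the unscaled points.

The points in Lemma 4 depend only on $m$ and $\theta'$, and not on $T$ or $\alpha$. Suppose that all updates on non-filler points have multipliers in $[1,1+\xi]$, with $\xi\le1$. The norm argument of Section 4.3, applied to the first seven coordinates, bounds the number of these updates by $B=4m(4\theta'+100)$. Each non-filler score therefore differs by at most $25B\xi$ from the score that the same update counts would give with unit multipliers.

Since $\theta'>0$ and $\theta'm\notin\mathbb Z$, every comparison of a score with $\theta'$ or with $0$ used in the proof of Lemma 4 is strict. There are only finitely many possible vectors of update counts. Hence some $\xi>0$, depending only on $m$ and $\theta'$, preserves all these comparisons, and with them the deterministic part of that proof.

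Choose $t_1\ge1$ such that $\lambda_t\le1+\xi$ for $t\ge t_1$, and take $\alpha=1/(200t_1)$. With probability at least $0.99$, the first $t_1$ rounds contain no anchor or starter. Under (E1) they contain no rare point either, because $t_1\le t_0$. For all large $T$, the victim is therefore misclassified with probability at least $0.93$. This gives
$$T\,\mathbb E\operatorname{err}(v_T)\ge\frac{cM^{3/2}}{\sqrt{\bar\theta}}\ge cM^{4/3}.\qquad∎$$
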